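# Multilevel Approximate Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much regret must a learner incur in an ergodic average-reward Markov decision process (MDP) if all it knows about its policy evaluation routine is that $\tau$ steps give error $\varepsilon_0+\tilde C/\sqrt\tau$? Hao et al. (2021) proved the bound $\tilde O(t_{\rm mix}^2(\rho\tilde C^2)^{1/3}T^{2/3}+T\varepsilon_0)$, where the mismatch coefficient $\rho$ is at least the number of states. We introduce multilevel approximate policy iteration (MAPI), whose regret is at most
$$(2+o(1))\,T\varepsilon_0+\tilde O\big((\tilde C+\sqrt{t_{\rm mix}})\sqrt T+t_{\rm mix}^2T^{1/3}\big)$$
with high probability. The bound has no mismatch coefficient, and it needs neither sup-norm accuracy nor unbiased estimates. We also show that each of the terms $2T\varepsilon_0$, $\tilde C\sqrt T$ and $\sqrt{t_{\rm mix}T}$ is necessary.

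## 1 INTRODUCTION

We study model-free learning from a single trajectory of an average-reward MDP. Approximate policy iteration splits this task into evaluation and improvement. A general theory of the method should take any evaluation routine with an error bound and return a regret bound. We give such a reduction whose leading terms are optimal.

Like POLITEX (Abbasi-Yadkori et al., 2019) and AAPI (Hao et al., 2021), our algorithm runs an online learner in every state, following Even-Dar et al. (2009). Those two algorithms evaluate every policy for the same number of steps $\tau$. Since the evaluation error may be pure bias, they pay $T\tilde C/\sqrt\tau$ for it. This is of order $\sqrt T$ only if the policy is updated a bounded number of times.

MAPI draws the evaluation length at random, which makes the bias small and the typical phase short. This creates three difficulties. The estimates are heavy-tailed, frequent policy changes keep the chain away from stationarity, and a very long evaluation may land on a poor policy. We address them with a speed limit on the executed policy, a replay of recent policies in reverse order, and a bisection on the achievable reward.

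Compared with the main theorem of Hao et al. (2021), our result lowers the rate from $T^{2/3}$ to $\sqrt T$, removes $\rho$, and drops the sup-norm requirement. In the leading term, the mixing time enters as an additive $\sqrt{t_{\rm mix}}$ instead of a factor $t_{\rm mix}^2$.

**Related work.** Regret of order $\sqrt T$ is known when more is assumed about evaluation. For exactly linear action values and features with excitation $\sigma$, Wei et al. (2021) obtain expected regret $\tilde O(\sigma^{-1}\sqrt{t_{\rm mix}^3T})$ from nearly unbiased estimates. The closest result is the high-probability bound of Lazić et al. (2021). They assume that the *average* of $K$ estimates from short phases has error $O(K^{-1/2})$, and verify this for linear action values. A per-phase error bound does not imply this assumption, because biases need not cancel. Their bound also contains a term of order $Q_{\max}t_{\rm mix}^{5/2}\sqrt T$, where $Q_{\max}$ is the range of the estimates.

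Arda and Eryilmaz (2026) prove linear convergence of policy mirror descent with an arbitrary critic. Their rate and error floor depend on a mismatch coefficient, and their sample complexities contain its cube. Ganesh et al. (2025) and Naskar et al. (2026) obtain $\tilde O(\epsilon^{-2})$ sample complexity for parametric policies, under conditioning assumptions on a Fisher or regression matrix.

Randomized multilevel estimation is a known technique (Giles, 2008; Rhee and Glynn, 2015). Asi et al. (2021) use it to debias a black-box convex optimizer, and Suttle et al. (2023) apply it to average-reward actor-critic methods. Naskar and Aggarwal (2026) put a multilevel layer around a neural critic, which is the nearest precedent for our evaluation step. Predicting the next loss is due to Rakhlin and Sridharan (2013), and we take from AAPI the use of the previous action-value estimate as the prediction. Our analysis of the speed limit adapts Kingman's (1962) bound for queues. The reverse replay is suggested by the sign change of adiabatic corrections under time reversal in stochastic pumps (Sinitsyn and Nemenman, 2007). We know of no earlier use of it in regret analysis.

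## 2 PROBLEM SETTING

Distributions are row vectors. We write $\|f\|_\nu^2=\sum_z\nu(z)f(z)^2$, $\operatorname{sp}(f)=\max f-\min f$ and $s_+=\max(s,0)$. Powers and clipping of vectors are entrywise.

The MDP has finite state and action spaces $\mathcal X,\mathcal A$, unknown rewards $r(x,a)\in[0,1]$ and an unknown kernel $P$. At step $t$ the learner sees $x_t$, picks $a_t$ and receives $r_t=r(x_t,a_t)$. There are no resets. The MDP is ergodic: each stationary policy $\pi$ induces an irreducible aperiodic chain $\mathcal P^\pi$, with stationary distribution $\mu_\pi$ and average reward $\lambda_\pi$.

**Definition 1.** The mixing time $t_{\rm mix}$ is the least integer $t\ge1$ such that $\|(\mathcal P^\pi)^t(x,\cdot)-\mu_\pi\|_1\le1/4$ for all $x$ and $\pi$.

The value functions are determined by
$$Q_\pi(x,a)=r(x,a)-\lambda_\pi+\sum_{x'}P(x'|x,a)V_\pi(x'),\qquad V_\pi(x)=\langle\pi(\cdot|x),Q_\pi(x,\cdot)\rangle,\qquad \mu_\pi V_\pi=0 .$$

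Fix an unknown comparator $\pi^*$, not necessarily optimal, and put $\mu^*=\mu_{\pi^*}$ and $\lambda^*=\lambda_{\pi^*}$. The regret is $R_T=\sum_{t=1}^T(\lambda^*-r_t)$. The distribution $\mu\otimes\pi$ gives mass $\mu(x)\pi(a|x)$ to $(x,a)$.

## 3 ALGORITHM

MAPI receives the horizon $T$, a confidence level $\delta\in(0,1)$, an evaluation routine $\mathcal G$, its error constant $\tilde C$ (Condition 1 below), and $t_{\rm mix}$. Upper bounds may replace the last two. It does not need $\varepsilon_0$. Set
$$H=3t_{\rm mix},\qquad L=\lceil\log_2(16T|\mathcal A|/\delta)\rceil,\qquad b=HL,\qquad v=64+\tilde C^2/b,$$
$$\alpha_{\min}=L^3\max\big\{\sqrt{2vb/T},\ H^2T^{-2/3}\big\}.$$

The basic unit is a *trial*, which looks for a policy with average reward at least $u$, at resolution $\alpha$. Its parameters are
$$J=\Big\lceil\log_2\frac v{\alpha^2}\Big\rceil,\quad \eta=\min\Big\{\frac{\alpha}{300vL^3},\frac{\sqrt\alpha}{20H^2L}\Big\},\quad \zeta=20\eta HL,\quad m=\Big\lceil\frac1\alpha\Big\rceil,\quad B=\frac{48HL^3}{\eta}.$$
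A trial proceeds in phases $k=1,2,\dots$.

**Policy evaluation.** At level $j=0,1,\dots$ we run $\pi_k$ for $\tau_j=2^jb$ steps, call $\mathcal G$, and clip its output to $[-H,H]$ to get $\hat Q_{k,j}$. After each level $j<J$, a fresh fair coin decides whether to continue. Level $J$ is the last. If $J_k$ is the last level run, then $\mathbb P(J_k\ge j)=2^{-j}$ for $j\le J$, and we set
$$G_k=2^{J_k}\hat Q_{k,J_k}-\sum_{j<J_k}2^j\hat Q_{k,j}.\tag{1}$$

**Policy improvement.** A target policy $p_k$ follows optimistic exponential weights. With $M_1=0$ and $M_{k+1}=\hat Q_{k,0}$, let
$$Z_k=\operatorname{clip}_{[-1,1]}\big(\eta(G_k-M_k)\big),\qquad p_{k+1}(a|x)\propto p_k(a|x)\,e^{Z_k(x,a)+\eta M_{k+1}(x,a)}.\tag{2}$$
The executed policy moves toward the target at speed at most $\zeta$. Separately in each state,
$$\pi_{k+1}=\pi_k+\min\Big\{1,\frac{\zeta}{\|p_{k+1}-\pi_k\|_1}\Big\}(p_{k+1}-\pi_k).\tag{3}$$

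> **Algorithm 1: Trial$(u,\alpha)$**
>
> Let $p_1=\pi_1$ be uniform. For $k=1,2,\dots$:
> 1. Evaluate $\pi_k$ as above. After each level $j$, test whether the mean reward over its $\tau_j$ steps is at least $u+4\cdot2^{-j/2}$. If so, stop and **accept** $\pi_k$.
> 2. Compute $\pi_{k+1}$ from (1)–(3).
> 3. Run $\pi_k$ for $b$ more steps.
> 4. If $m$ divides $k$, run $\pi_{k-1},\pi_{k-2},\dots,\pi_{k-m+1}$ in this order, for $b$ steps each.
>
> Throughout, track the *deficit* $\sum_t(u+8\alpha-r_t)$ over the steps of this trial. As soon as it exceeds $B$, stop and **reject**.

> **Algorithm 2: MAPI** (halted after $T$ steps in total)
>
> 1. Set $\underline\lambda=0$ and $\alpha=1/10$, and let $\bar\pi$ be uniform.
> 2. While $\alpha\ge\alpha_{\min}$, perform a *stage*:
>    - Put $u=\underline\lambda+2.5\alpha$. Repeat Trial$(u,\alpha)$ until one trial accepts or $L$ trials reject.
>    - If a policy was accepted, store it as $\bar\pi$ and set $\underline\lambda=u$.
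>    - Replace $\alpha$ by $3\alpha/4$.
> 3. Run $\bar\pi$ for the remaining steps.

**Remark 1.** As with AAPI, the policy at a state can be computed on demand from the stored estimates. The state space is never enumerated.

## 4 ANALYSIS

Besides ergodicity, we assume only a mean-square error bound for $\mathcal G$.

**Condition 1.** Suppose that, after any history, a policy $\pi$ is run for $\tau\le T$ steps and $\mathcal G$ returns $\hat Q$. Then, conditionally on that history,
$$\big(\mathbb E\|\hat Q-Q_\pi\|_\nu^2\big)^{1/2}\le\varepsilon_0+\frac{\tilde C}{\sqrt\tau}\qquad\text{for }\nu\in\{\mu^*\otimes\pi^*,\ \mu^*\otimes\pi\}.$$

**Remark 2.** Hao et al. (2021) bound these two norms, and also the sup norm, by $\varepsilon_0+\tilde C\sqrt{\log(1/\delta)/\tau}$ with probability $1-\delta$. We read this as a property of $\mathcal G$, valid for whichever history, policy, $\tau$ and $\delta$ arise. Integrating the tail then gives Condition 1 with the same constants. AAPI uses the property at one run length, and MAPI at $O(\log T)$ lengths.

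**Theorem 1 (Main result).** *In an ergodic MDP satisfying Condition 1, with probability at least $1-\delta$ the regret of MAPI satisfies*
$$R_T\le\Big(2+\frac{10}L\Big)T\varepsilon_0+cL^4\Big[\big(\tilde C+\sqrt{t_{\rm mix}}\big)\sqrt T+t_{\rm mix}^2T^{1/3}\Big],$$
*where $c$ is a universal constant.*

The next result applies to every learner that sees its trajectory and calls $\mathcal G$ at most once per step.

**Theorem 2 (Lower bounds).**

*(a) Let $0<\varepsilon_0+\tilde C/\sqrt T\le1/2$. For every learner there are an MDP with $t_{\rm mix}=1$ and a routine $\mathcal G$, whose sup-norm error never exceeds $\varepsilon_0+\tilde C/\sqrt\tau$, such that*
$$\mathbb ER_T\ge2(1-1/|\mathcal A|)\,(T\varepsilon_0+\tilde C\sqrt T)-1 .$$

*(b) For every integer $1\le h\le T$ there is an MDP with $t_{\rm mix}\le2h$ in which every learner, even with exact evaluation, has $R_T\ge\sqrt{hT}/8$ with probability at least $3/64$.*

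**Remark 3.** Only the term $t_{\rm mix}^2T^{1/3}$ lacks a matching lower bound. It is at most $\sqrt{t_{\rm mix}T}$ once $T\ge t_{\rm mix}^9$. Moreover, $R_T\le T$ and
$$\min\{T,\ t_{\rm mix}^2T^{1/3}\}\le T^{1/4}(t_{\rm mix}^2T^{1/3})^{3/4}=t_{\rm mix}^{3/2}\sqrt T .$$
So if $\tilde C\ge t_{\rm mix}^{3/2}$, the term can be dropped at every horizon. Optimality here refers to the class of problems defined by Condition 1, not to a particular parametric model.

**Remark 4.** A routine with the slower rate $\varepsilon_0+C\tau^{-\beta}$, $\beta<1/2$, satisfies Condition 1 with $\tilde C=CT^{1/2-\beta}$. Its contribution to the regret is then $\tilde O(CT^{1-\beta})$, so control inherits the rate of evaluation. In the linear setting of Wei et al. (2021), Appendix B gives regret $\tilde O(\sqrt{t_{\rm mix}^3T/\sigma})$ with high probability, which improves their expected bound by a factor $\sigma^{-1/2}$.

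## 5 PROOF SKETCH

This section states the four lemmas behind Theorem 1. Their full proofs are in Appendix A. The deficit rule limits the cost of every trial, so the main task is to show that a trial with a feasible target rejects with probability at most $1/2$.

Fix a trial with $u\in[0,1]$, $\alpha\in[\alpha_{\min},1/10]$ and $\varepsilon_0\le L\alpha$, and condition on everything before it. The parameter choices give
$$\tau_J\le T,\qquad J+4\le L,\qquad \max\{\tilde C/\sqrt{\tau_J},\ 8\cdot2^{-J/2}\}\le\alpha,\qquad \zeta\le\sqrt\alpha/H,\qquad \eta H^2\le1/80.\tag{4}$$
Lemmas 1–3 concern the *unstopped* trial, which ignores the tests, the deficit and the horizon. Let $\mathcal F_k$ be the history at the start of phase $k$, and write $\mathbb E_k=\mathbb E[\,\cdot\,|\mathcal F_k]$, $Q_k=Q_{\pi_k}$ and $\lambda_k=\lambda_{\pi_k}$. Let $\lambda^{(t)}$ be the average reward of the policy in force at step $t$ of the trial.

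**Step 1: mixing and policy changes.** A policy change of size $\zeta$ perturbs the realized reward by up to $H^2\zeta$. The opposite change, made during the replay, cancels this to first order and leaves $H^3\zeta^2\le H\alpha$.

**Lemma 1.** *Fix $K\ge1$ and let $N$ be the last step of phase $K$. Then*
$$\mathbb E\max_{0\le n\le N}\sum_{t\le n}(\lambda^{(t)}-r_t)\le4HK\alpha+5HL\sqrt K+2H/\alpha .$$

**Step 2: estimation error.** The estimate $G_k$ has the bias of the longest run, although its expected cost is only $(J+1)b$ steps.

**Lemma 2.** *For $\nu\in\{\mu^*\otimes\pi^*,\mu^*\otimes\pi_k\}$,*
$$|\langle\nu,\mathbb E_kG_k-Q_k\rangle|\le\varepsilon_0+\alpha,\qquad \mathbb E_k\|G_k-Q_k\|_\nu^2\le10vL^3,\qquad \mathbb E_k\|G_k\|_\infty\le(J+1)H .$$

**Step 3: online learning under a speed limit.** The estimates may be useless at states of small $\mu^*$-mass. The speed limit nevertheless keeps $Q_k$ slowly varying, so $M_k$ is a good prediction. This is what removes $\rho$ and the sup-norm condition. The lag between $\pi_k$ and $p_k$ behaves like a stable queue and costs only a constant factor.

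**Lemma 3.** *Let $\kappa\ge1$ be a bounded random index with $\{\kappa\ge k\}\in\mathcal F_k$ for all $k$. Then*
$$\mathbb E\sum_{k\le\kappa}(\lambda^*-\lambda_k)\le\frac{\log|\mathcal A|}\eta+1+(2\varepsilon_0+3\alpha)\,\mathbb E\kappa .$$

**Step 4: success of a trial.** Lemma 3 bounds a signed sum, in which good policies could hide bad ones. However, policies well above $u$ tend to pass a test and end the trial. This lets us bound the positive parts.

**Lemma 4.** *If $\lambda^*\ge u+2\varepsilon_0+5\alpha$, the trial rejects with probability at most $1/2$.*

Repetition makes each stage reliable. Bisection then keeps $u+8\alpha$ above $\lambda^*-(2+10/L)\varepsilon_0$, so the deficits control the regret.

## 6 CONCLUSION

A mean-square guarantee for policy evaluation, measured on the comparator's states, suffices for $\sqrt T$ regret. The leading dependence on the evaluation error and the mixing time is optimal up to logarithms, and the constant 2 on the approximation error is optimal. We have not tuned the other constants or the logarithms, and we report no experiments. It remains open whether the term $t_{\rm mix}^2T^{1/3}$ is needed, and whether prior bounds on $\tilde C$ and $t_{\rm mix}$ can be avoided.

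---

# Supplement to "Multilevel Approximate Policy Iteration"

Appendix A proves the results stated above, and Appendix B treats linear features. Appendix C proves two standard facts about mixing chains, Lemmas 5 and 6, which are used throughout.

## A Proofs of main results

### A.1 Proof of Theorem 1: main result

Consider the following two events.

1. The bound of Lemma 6 holds for every tested run and for the final run of $\bar\pi$.
2. No stage with $\varepsilon_0\le L\alpha$ and $\lambda^*\ge u+2\varepsilon_0+5\alpha$ ends in $L$ rejections.

At most $T$ runs and $T$ stages are started. By Lemmas 6 and 4, applied conditionally on the past, both events hold with probability at least $1-2Te^{-L}-T2^{-L}\ge1-\delta$. Here $u\le1$ in every stage, because $\underline\lambda+10\alpha$ starts at 1 and never increases. Assume both events from now on.

Since $4\sqrt{HL/\tau_j}=4\cdot2^{-j/2}$, every accepted policy has average reward at least $u$. Hence $\lambda_{\bar\pi}\ge\underline\lambda$ at all times.

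Initially,
$$\lambda^*\le\underline\lambda+10\alpha+2\varepsilon_0 .\tag{5}$$
A stage with $\alpha\ge\varepsilon_0/L$ preserves (5). Indeed, acceptance leaves $\underline\lambda+10\alpha$ unchanged. After $L$ rejections we know that $\lambda^*<\underline\lambda+7.5\alpha+2\varepsilon_0$, which is (5) for the new value $3\alpha/4$.

Put $\varepsilon_1=(2+10/L)\varepsilon_0$. At the first value of $\alpha$ below $\varepsilon_0/L$, if there is one, (5) gives $\lambda^*\le\underline\lambda+\varepsilon_1$. This persists because $\underline\lambda$ never decreases. Thus, at all times,
$$\lambda^*\le\underline\lambda+10\alpha+\varepsilon_1 .\tag{6}$$

In every trial, $u+8\alpha\ge\underline\lambda+10\alpha$ and the deficit never exceeds $B+2$. By (6), a trial of $n$ steps has regret at most $n\varepsilon_1+B+2$. This includes a trial cut off by the horizon. A final run of $n$ steps has regret at most $n(\varepsilon_1+10\alpha_{\min})+4\sqrt{HLT}$.

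Each stage has at most $L$ trials, with $B=O(L^5vb/\alpha+L^4H^3/\sqrt\alpha)$. Summing over the geometric sequence of resolutions gives
$$R_T\le T\varepsilon_1+O\Big(\frac{L^6vb}{\alpha_{\min}}+\frac{L^5H^3}{\sqrt{\alpha_{\min}}}+T\alpha_{\min}+\sqrt{HLT}\Big)\le T\varepsilon_1+O\big(L^3\sqrt{vbT}+L^{7/2}H^2T^{1/3}\big).$$
Since $vb=64HL+\tilde C^2$, the theorem follows. ∎

### A.2 Proof of Lemma 1: mixing and policy changes

Cut time into stretches of $H$ steps. On stretch $i$ the policy is a fixed $\pi^{(i)}$. Let $s_i$ be the first state of the stretch, and define
$$\xi_i=\sum_{t\in\text{stretch }i}(\lambda_{\pi^{(i)}}-r_t)+V_{\pi^{(i)}}(s_i)-V_{\pi^{(i)}}(s_{i+1}).\tag{7}$$
By the Bellman equation and Lemma 5, these are martingale differences with $|\xi_i|\le2H$.

Call $(V_\pi-V_{\pi'})(x)$ the *cost* of a switch from $\pi$ to $\pi'$ at state $x$. By telescoping, $\sum_{t\le n}(\lambda^{(t)}-r_t)$ is at most a partial sum of the $\xi_i$, plus a partial sum of the switch costs, plus $3H$. The last term covers the two boundary values and one incomplete stretch.

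**Martingale term.** Evaluation takes $(J+1)b$ steps per phase in expectation, and lines 3–4 use each policy for at most $2b$ steps. Hence $\mathbb EN\le K(J+3)b\le KHL^2$. By Doob's $L^2$ inequality, the expected maximum of the partial sums of the $\xi_i$ is at most $2\sqrt{4H^2\cdot KL^2}=4HL\sqrt K$.

**Long switches.** At most $K/m\le K\alpha$ switches lead from the end of a replay to the next phase. They cost at most $2HK\alpha$ in total.

**Short switches.** Every other switch has the form $\pi_k\to\pi_{k+1}$ or $\pi_{k+1}\to\pi_k$, and there are at most $2K$ of them. By Lemma 5 and (4), the cost $Y$ of such a switch $\pi\to\pi'$ satisfies $|Y|\le\|V_\pi-V_{\pi'}\|_\infty\le H^2\zeta\le H$.

The switch is preceded by $b$ steps of $\pi$, from line 3 or 4, and both policies are already determined when those steps begin. Let $\bar Y$ be the conditional mean of $Y$ at that moment, and put $c(\pi,\pi')=\mu_\pi(V_\pi-V_{\pi'})$. Since $b=3Lt_{\rm mix}$ and $\alpha\ge2^{-L}$, inequality (13) gives
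$$|\bar Y-c(\pi,\pi')|\le2\cdot4^{-3L}H\le H\alpha/2 .$$
These errors total at most $HK\alpha$. The preceding $b$-step runs are disjoint, so the variables $Y-\bar Y$ are martingale differences. The expected maximum of their partial sums is at most $2H\sqrt{2K}\le3H\sqrt K$.

It remains to sum the values $c(\pi,\pi')$. Pair each backward switch with the earlier forward switch between the same two policies. By Lemma 5 and (4),
$$c(\pi,\pi')+c(\pi',\pi)=(\mu_\pi-\mu_{\pi'})(V_\pi-V_{\pi'})\le H^3\zeta^2\le H\alpha .$$
At any time there are at most $K$ pairs and at most $m-1\le1/\alpha$ unpaired switches. Together they contribute at most $HK\alpha+H/\alpha$.

Adding all terms, and using $3H\le H/\alpha$ and $L\ge4$, proves the lemma. ∎

### A.3 Proof of Lemma 2: estimation error

Let $\Delta_j=\hat Q_{k,j}-Q_k$. Clipping does not increase the error, because $\|Q_k\|_\infty\le H$. Condition 1, applied at the start of level $j$, therefore gives
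$$\mathbb E_k\big[\|\Delta_j\|_\nu^2\,\big|\,J_k\ge j\big]\le(\varepsilon_0+\tilde C/\sqrt{\tau_j})^2 .$$

The weights in (1) sum to one, so $G_k-Q_k=\sum_{j\le J_k}\pm2^j\Delta_j$, with a plus sign only for $j=J_k$. For $j<J$, the sign is set by a fair coin tossed after $\Delta_j$ is determined, so that term has mean zero. Hence
$$\mathbb E_kG_k-Q_k=\mathbb E_k[\Delta_J\mid J_k=J].$$
The first claim follows from Jensen's inequality and (4).

For the second claim, use Cauchy–Schwarz, $2^J\le2v/\alpha^2$ and $\varepsilon_0\le L\alpha$:
$$\mathbb E_k\|G_k-Q_k\|_\nu^2\le(J+1)\sum_{j=0}^J2^{-j}4^j\Big(2\varepsilon_0^2+\frac{2\tilde C^2}{2^jb}\Big)\le L(8vL^2+2Lv)\le10vL^3 .$$
Finally, $\mathbb E_k\|G_k\|_\infty\le H\sum_{j=0}^J2^{-j}2^j=(J+1)H$. ∎

### A.4 Proof of Lemma 3: online learning under a speed limit

All sums run over $k\le\kappa$. Since $\{\kappa\ge k\}\in\mathcal F_k$, the $k$th summand may be replaced by its $\mathbb E_k$-mean inside an expectation. In Steps 1–3 we fix a state and omit it from the notation. Define
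$$U_k=G_k-M_k,\quad \ell_k=\|p_k-\pi_k\|_1,\quad z_k=\|Z_k\|_\infty,\quad y_k=\langle\pi_k,Z_k^2\rangle,\quad w=\eta HL .$$
The lag $\ell_k$ is $\mathcal F_k$-measurable. By Lemma 2, $\mathbb E_kz_k\le\eta(J+2)H\le w$. The entries of $Z_k^2$ lie in $[0,z_k]$, so
$$\langle p_k,Z_k^2\rangle\le y_k+\ell_kz_k/2 .\tag{8}$$

**Step 1: regret of the target.** Let $\Phi(\theta)=\log\sum_ae^{\theta_a}$, $S_k=\sum_{i\le k}(\eta M_i+Z_i)$ and $\theta_k=S_{k-1}+\eta M_k$. By (2), $p_k=\nabla\Phi(\theta_k)$. Convexity gives $\Phi(\theta_k)-\Phi(S_{k-1})\le\langle p_k,\eta M_k\rangle$. Since $e^s\le1+s+s^2$ on $[-1,1]$,
$$\Phi(S_k)-\Phi(\theta_k)=\log\langle p_k,e^{Z_k}\rangle\le\langle p_k,Z_k+Z_k^2\rangle .$$
Sum both inequalities, and use $\Phi(0)=\log|\mathcal A|$ and $\Phi(S_\kappa)\ge\langle\pi^*,S_\kappa\rangle$. This yields
$$\sum\langle\pi^*-p_k,\eta M_k+Z_k\rangle\le\log|\mathcal A|+\sum\langle p_k,Z_k^2\rangle .\tag{9}$$

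**Step 2: the lag.** If $p'\propto pe^f$ and $\|f\|_\infty\le1$, then
$$\|p'-p\|_1\le|1-\langle p,e^f\rangle|+\langle p,|e^f-1|\rangle\le4\langle p,|f|\rangle .$$
Apply this with $f=Z_k$ and then with $f=\eta M_{k+1}$. Writing $q_k=\langle p_k,|Z_k|\rangle$, we get $\|p_{k+1}-p_k\|_1\le4q_k+4w$. Since $\zeta=20w$, rule (3) gives
$$\ell_{k+1}=(\|p_{k+1}-\pi_k\|_1-\zeta)_+\le(\ell_k+4q_k-16w)_+ .$$
Using $q_k\le z_k$, $q_k^2\le\langle p_k,Z_k^2\rangle$ and (8), we obtain
$$\ell_{k+1}^2+32w\ell_{k+1}\le(\ell_k+4q_k)^2\le\ell_k^2+16\ell_kz_k+16y_k .$$
Because $\ell_1=0$, summing gives $32w\sum\ell_k\le16\sum\ell_kz_k+16\sum y_k$. Take expectations and use $\mathbb E_kz_k\le w$:
$$w\,\mathbb E\sum\ell_k\le\mathbb E\sum y_k .\tag{10}$$

**Step 3: regret of the executed policy.** We have $\langle p_k-\pi_k,\eta M_k+Z_k\rangle\le\ell_k(w+z_k)$. Combining this with (8)–(10),
$$\mathbb E\sum\langle\pi^*-\pi_k,\eta M_k+Z_k\rangle\le\log|\mathcal A|+\mathbb E\sum\big(y_k+\tfrac52w\ell_k\big)\le\log|\mathcal A|+\tfrac72\,\mathbb E\sum y_k .$$
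Entrywise, $Z_k^2\le\eta^2U_k^2$ and $|\eta U_k-Z_k|=(|\eta U_k|-1)_+\le\eta^2U_k^2/4$. Therefore
$$\mathbb E\sum\langle\pi^*-\pi_k,G_k\rangle\le\frac{\log|\mathcal A|}\eta+\eta\,\mathbb E\sum\Big(\tfrac{15}4\langle\pi_k,U_k^2\rangle+\tfrac14\langle\pi^*,U_k^2\rangle\Big).\tag{11}$$

**Step 4: prediction error.** Let $\nu_k$ be either $\mu^*\otimes\pi^*$ for all $k$, or $\mu^*\otimes\pi_k$ for all $k$. We have $U_1=(G_1-Q_1)+Q_1$, and for $k\ge2$,
$$U_k=(G_k-Q_k)+(Q_k-Q_{k-1})+(Q_{k-1}-\hat Q_{k-1,0}).$$
Lemma 2 handles the first term. By Lemma 5, the second has sup norm at most $H^2\zeta$.

The third term has entries bounded by $2H$. Its squared $\nu_k$-norm therefore exceeds its squared $\nu_{k-1}$-norm by at most $2H^2\zeta$. By Condition 1, the latter has $\mathbb E_{k-1}$-mean at most $(\varepsilon_0+\tilde C/\sqrt b)^2\le2L^2+2v\le vL^3$. For this term we bound $\mathbf 1\{\kappa\ge k\}$ by $\mathbf 1\{\kappa\ge k-1\}$ before conditioning.

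By (4), $H^4\zeta^2+2H^2\zeta\le2H^2\sqrt\alpha$. Altogether,
$$\mathbb E\sum\|U_k\|_{\nu_k}^2\le3H^2+(33vL^3+6H^2\sqrt\alpha)\,\mathbb E\kappa .$$
By the choice of $\eta$, the right side multiplied by $4\eta$ is at most $1+\alpha\mathbb E\kappa$. So the $\mu^*$-average of the right side of (11) is at most $\eta^{-1}\log|\mathcal A|+1+\alpha\mathbb E\kappa$.

By (12), $\lambda^*-\lambda_k$ is the $\mu^*$-average of $\langle\pi^*-\pi_k,Q_k\rangle$. By Lemma 2, replacing $G_k$ with $Q_k$ on the left of (11) changes the averaged expectation by at most $2(\varepsilon_0+\alpha)\mathbb E\kappa$. This proves the lemma. ∎

### A.5 Proof of Lemma 4: success of a trial

Let $D=L/\eta$ and $K=\lceil4D/\alpha\rceil$. Since $D\ge300/\alpha$, we have $K\le5D/\alpha\le D^2$. In the unstopped trial, let $\kappa$ be the minimum of $K$ and the first phase in which a test passes. Then $\{\kappa\ge k\}\in\mathcal F_k$. Put $h_k=\lambda_k-u\le1$.

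**Policies above the target.** Suppose $h_k\ge\alpha$, and let $j$ be the least level with $8\cdot2^{-j/2}\le h_k$. Then $1\le j\le J$ by (4), and minimality gives $2^{-j}\ge h_k^2/128$.

Phase $k$ reaches level $j$ with probability $2^{-j}$. By Lemma 6, the test at that level then passes with probability at least $1-2e^{-L}\ge1/2$. At most one phase $k\le\kappa$ contains a passing test, so
$$\mathbb E\sum_{k\le\kappa}h_k^2\mathbf 1\{h_k\ge\alpha\}\le256,\qquad\text{and hence}\qquad \mathbb E\sum_{k\le\kappa}(h_k)_+\le\alpha\mathbb E\kappa+\frac{256}\alpha .$$

**Policies below the target.** By assumption, $\lambda^*-\lambda_k\ge2\varepsilon_0+5\alpha-h_k$. Lemma 3 then gives $\mathbb E\sum_{k\le\kappa}(2\alpha-h_k)\le\eta^{-1}\log|\mathcal A|+1$. Adding the previous inequality,
$$\mathbb E\sum_{k\le\kappa}\big(\alpha+(u-\lambda_k)_+\big)\le\frac{\log|\mathcal A|}\eta+1+\frac{256}\alpha\le D .$$
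In particular $\mathbb E\kappa\le D/\alpha$, so $\mathbb P(\kappa=K)\le1/4$.

**The deficit.** Policy $\pi_k$ is used for at most $n_k=2b+\sum_{j\le J_k}\tau_j$ steps, including its replay, and $\mathbb E_kn_k\le HL^2$. Let $F\ge0$ be the maximum in Lemma 1. Up to the end of phase $\kappa$, the deficit is always at most
$$\sum_{k\le\kappa}n_k\big(8\alpha+(u-\lambda_k)_+\big)+F .$$
This nonnegative variable has expectation at most
$$8HL^2D+(22+5L)HD\le12HL^2D=B/4 .$$
By Markov's inequality, it exceeds $B$ with probability at most $1/4$.

So with probability at least $1/2$, a test passes before the deficit exceeds $B$. The actual trial agrees with the unstopped one until it stops, so on this event it does not reject. ∎

### A.6 Proof of Theorem 2: lower bounds

**(a)** Put $A=|\mathcal A|$, $\bar\varepsilon=\varepsilon_0+\tilde C/\sqrt T$, $\iota=\min\{\bar\varepsilon,1/(4T)\}$ and $g=2(\bar\varepsilon-\iota)\in[0,1]$. Take $S$ states, and let the $x_t$ be independent and uniform, whatever the actions. Draw a good action $a^*(x)$ uniformly and independently for each state, and set $r(x,a)=g\mathbf 1\{a=a^*(x)\}$. The comparator plays $a^*$. Then $\lambda^*=g$ and $Q_\pi=r-\lambda_\pi$.

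Let $\mathcal G$ return the constant $g/2-g/A$ if $|\lambda_\pi-g/A|\le\iota$, and the exact $Q_\pi$ otherwise. Its sup-norm error is at most $g/2+\iota=\bar\varepsilon$, as required for every $\tau\le T$.

Consider an auxiliary interaction in which the constant is always returned. Given its history, the good actions at states where no action has been taken are still independent and uniform. Hence $\mathbb Er_t\le g/A+T/S$, and each evaluated policy satisfies
$$\mathbb E(\lambda_\pi-g/A)^2\le1/S+T^2/S^2 .$$
By Markov's inequality and a union bound over at most $T$ calls, the real and auxiliary interactions coincide with probability tending to one as $S\to\infty$. For large $S$, it follows that
$$\mathbb ER_T\ge gT(1-1/A)-\tfrac12\ge2(1-1/A)T\bar\varepsilon-1 .$$
Some fixed choice of $a^*$ attains this bound.

**(b)** Take two states, with rewards 0 and 1, and a uniform initial state. At each transition, whatever the action, the state is redrawn uniformly with probability $1/h$ and kept otherwise. Then $\lambda^*=1/2$, and $t_{\rm mix}\le2h$ because $(1-1/h)^{2h}\le1/4$.

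The redraws cut the horizon into intervals of lengths $n_1,\dots,n_I$, with $\mathbb EI\le2T/h$. With probability at least $1/2$ we have $I\le4T/h$, and then $\sum n_i^2\ge T^2/I\ge hT/4$.

Given the intervals, $2R_T=\sum\pm n_i$ with independent fair signs. The fourth moment of this sum is at most $3(\sum n_i^2)^2$. By the Paley–Zygmund inequality and symmetry, the sum is at least $\frac12(\sum n_i^2)^{1/2}$ with probability at least $3/32$. The claim follows. ∎

## B Linear value function approximation

**Assumption 1.** Known features $\phi(x,a)\in\mathbb R^d$ satisfy $\|\phi\|_2\le1$. For every $\pi$, we have $\mathbb E_{\mu_\pi\otimes\pi}[\phi\phi^\top]\succeq\sigma I$ and $\min_\theta\|Q_\pi-\phi^\top\theta\|_\infty\le\varepsilon_{\rm app}$.

**Corollary 1.** *Under Assumption 1, least-squares Monte Carlo satisfies Condition 1 with $\varepsilon_0=3\varepsilon_{\rm app}/\sqrt\sigma$ and $\tilde C=O(\sqrt{b^3\log(ed)/\sigma})$. Consequently, with probability at least $1-\delta$,*
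$$R_T=\tilde O\Big(\sqrt{t_{\rm mix}^3T/\sigma}\Big)+O\big(T\varepsilon_{\rm app}/\sqrt\sigma\big).$$

**Proof.** Cut the run into $n=\lfloor\tau/3b\rfloor$ pieces of length $3b$. If $n=0$, output zero, which has error at most $H\le H\sqrt{3b/\tau}$.

Otherwise, let $\phi_i$ be the feature vector at the first step of the middle third of piece $i$. Let $Y_i\in[-b,b]$ be the total reward of the middle third minus that of the last third. Regress $Y_i$ on $\phi_i$ and clip the prediction to $[-H,H]$.

By (13), except with probability $n4^{-3L}\le1/T$, the samples can be coupled with independent ones whose middle thirds start from $\mu_\pi\otimes\pi$. For these, summing the tail in (13) shows that the mean of $Y_i$ given the starting pair is within $4H\cdot4^{-3L}\le H/T$ of $Q_\pi$ at that pair.

Let $\hat\Sigma=\frac1n\sum\phi_i\phi_i^\top$. For independent vectors of norm at most one with second-moment matrix at least $\sigma I$, the matrix Chernoff bound (Tropp, 2012) states that $\hat\Sigma\succeq\sigma I/2$ except with probability $de^{-n\sigma/8}$. Note that $\min\{1,de^{-n\sigma/8}\}\le8\log(ed)/(n\sigma)$.

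When $\hat\Sigma\succeq\sigma I/2$, the unclipped prediction at a feature vector $\phi$ is $\sum\omega_iY_i$, where $\omega_i=\phi^\top\hat\Sigma^{-1}\phi_i/n$. These weights satisfy
$$\sum\omega_i\phi_i=\phi,\qquad \sum\omega_i^2\le\frac2{n\sigma},\qquad \sum|\omega_i|\le\sqrt{2/\sigma}.$$
Given the starting pairs, the prediction thus has standard deviation at most $b\sqrt{2/(n\sigma)}$ and bias at most $\varepsilon_{\rm app}+\sqrt{2/\sigma}(\varepsilon_{\rm app}+H/T)$. On the two exceptional events, the error is at most $2H$.

Since $\sigma\le1$, the root-mean-square error at every state-action pair is at most $3\varepsilon_{\rm app}/\sqrt\sigma+O(b\sqrt{\log(ed)/(n\sigma)})$. Now use $n\ge\tau/(6b)$, Theorem 1 and Remark 3. ∎

## C Supporting lemmas

**Lemma 5.** *The spans and sup norms of $V_\pi$ and $Q_\pi$ are at most $H$. Any two policies satisfy the performance difference identity*
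$$\lambda_{\pi'}-\lambda_\pi=\sum_x\mu_{\pi'}(x)\langle\pi'(\cdot|x)-\pi(\cdot|x),Q_\pi(x,\cdot)\rangle .\tag{12}$$
*If $\max_x\|\pi'(\cdot|x)-\pi(\cdot|x)\|_1\le\zeta$, then*
$$\|\mu_{\pi'}-\mu_\pi\|_1\le H\zeta,\qquad \|V_{\pi'}-V_\pi\|_\infty\le H^2\zeta,\qquad \|Q_{\pi'}-Q_\pi\|_\infty\le H^2\zeta .$$

**Proof.** Any two rows of $(\mathcal P^\pi)^{t_{\rm mix}}$ are within total variation distance $1/4$. So for every zero-sum row vector $\chi$ and every function $f$,
$$\|\chi(\mathcal P^\pi)^t\|_1\le4^{-\lfloor t/t_{\rm mix}\rfloor}\|\chi\|_1,\qquad \operatorname{sp}\big((\mathcal P^\pi)^tf\big)\le4^{-\lfloor t/t_{\rm mix}\rfloor}\operatorname{sp}(f).\tag{13}$$
These factors sum to $4H/9$ over $t\ge0$. With $r_\pi(x)=\langle\pi(\cdot|x),r(x,\cdot)\rangle$, we have $V_\pi=\sum_t(\mathcal P^\pi)^t(r_\pi-\lambda_\pi)$. Hence $\operatorname{sp}(V_\pi)\le4H/9$ and $\operatorname{sp}(Q_\pi)\le1+4H/9\le H$. Both functions have stationary mean zero, so their spans bound their sup norms.

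Let $f(x)$ be the inner product in (12). The Bellman equations give
$$(I-\mathcal P^{\pi'})(V_{\pi'}-V_\pi)=f-(\lambda_{\pi'}-\lambda_\pi).$$
Multiplying by $\mu_{\pi'}$ proves (12).

Now let the policies be $\zeta$-close, so that $\|f\|_\infty\le H\zeta/2$. The last display and (13) give $\operatorname{sp}(V_{\pi'}-V_\pi)\le\frac49H^2\zeta$. Also,
$$\mu_{\pi'}-\mu_\pi=\sum_{t\ge0}\mu_{\pi'}(\mathcal P^{\pi'}-\mathcal P^\pi)(\mathcal P^\pi)^t$$
has $\ell_1$-norm at most $\frac49H\zeta$. Thus $|\mu_{\pi'}(V_{\pi'}-V_\pi)|=|(\mu_{\pi'}-\mu_\pi)V_\pi|\le\frac29H^2\zeta$, and so $\|V_{\pi'}-V_\pi\|_\infty\le\frac23H^2\zeta$. Finally, $|\lambda_{\pi'}-\lambda_\pi|\le H\zeta/2\le H^2\zeta/6$, which gives the bound for $Q$. ∎

**Lemma 6.** *If a fixed policy $\pi$ is run for $n$ steps from any state, then with probability at least $1-2e^{-L}$,*
$$\Big|\sum_{t\le n}(\lambda_\pi-r_t)\Big|\le4\sqrt{HLn}.$$

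**Proof.** The case $n\le H$ is trivial. Otherwise, the sum is within $2H$ of the sum of the $\lfloor n/H\rfloor$ martingale differences (7), each bounded by $2H$. By Azuma's inequality, the latter sum is at most $\sqrt{8HLn}$ in absolute value with the stated probability. Since $L\ge4$, we have $2H\le\sqrt{HLn}$, and $\sqrt8+1\le4$. ∎
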